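# Choosing Anchors to Extrapolate: Sharp Worst-Case Rates for Bilinear Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear transduction writes a query as a training point (the *anchor*) plus a difference, and predicts with an inner product of $p$-dimensional embeddings of the two. We determine how much can be gained by choosing the anchor well. We consider $n$ noiseless uniform samples in $\mathbb R^d$, a target of transductive rank exactly $p$, and test points within one data width. We take the worst case over zero-loss models that are Lipschitz in the difference.

For polynomial targets in one coordinate, we construct a model in which *every* anchor overshoots by order $n^{-(2+1/p)/d}$ at most test points. No selection, weighting or averaging of anchors can do better. For $p\ge2$, the existing radius rule errs by at least order $n^{-2/d}$ on the same model. We then give a rule that attains order $n^{-(2+1/p)/d}$ for every target of rank $p$, outside an arbitrarily small fixed fraction of test points. For unrestricted embeddings on a grid with $N$ points in the training region, the corresponding sample complexity is $\Theta(N^{p/(2p+1)})$.

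## 1 Introduction

Prediction outside the training support needs some structure that ties unseen inputs to seen ones. Netanyahu et al. (2023) obtain such structure by writing a query as $x=x'+\delta$, with $x'$ a training point, and predicting $\langle f(\delta),g(x')\rangle$. The embeddings are fitted on all ordered pairs of training points. At test time, the anchor $x'$ is drawn uniformly from those for which $\delta$ is close to a difference seen in training.

Their Theorem 1 bounds the test risk by a multiple of the population training risk, under coverage and conditioning assumptions. It gives no rate in the sample size, and the authors leave open whether anchors can be selected more effectively. We settle both questions in the worst case over trained models, for noiseless labels and correctly specified rank.

The $n$ training points produce about $n^2$ differences, so one might expect $n^{-2/d}$ to be the best error for a Lipschitz embedding $f$. The answer is polynomially smaller, and depends on the rank. To see why, view the model at resolution $r$ as a matrix with about $r^{-d}$ rows (differences) and $n$ columns (anchors). A row has about $\lambda=n^2r^d$ observed entries.

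When $\lambda\ll1$, only a fraction $\lambda^p$ of the rows have the $p$ entries needed to determine them. However, each query can be answered through $n$ different rows, one per anchor. A usable row therefore exists once $n\lambda^p\gtrsim1$. The columns are constrained only by rows with at least $p+1$ entries. There are about $r^{-d}\lambda^{p+1}=n\cdot n\lambda^p$ of those, so the number of constraints reaches the number of columns at the same resolution,

$$r_n:=n^{-(2+1/p)/d}.$$

We prove that this count gives the right order.

- **(i)** For polynomial targets in one coordinate, no anchor scheme beats $r_n$. The radius rule cannot beat $n^{-2/d}$ when $p\ge2$ (Theorem 1).
- **(ii)** A rule that looks for $p$ matching training differences attains $r_n$ on most test points. This holds for every target of rank $p$, uniformly over interpolants with a given Lipschitz bound (Theorem 2).
- **(iii)** With no restriction on the embeddings, exact extrapolation at most test points of a grid has sample complexity $\Theta(N^{p/(2p+1)})$. In one dimension, for rules that select one anchor, this is the threshold for every target of rank $p$ (Theorem 3).

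The bounds match up to constants. The main difficulty is that the column constraints are nonlinear and dependent, and there are only a bounded number per anchor on average.

## 2 Setup

**Notation.** We write $\|\cdot\|$ for the maximum norm and $[n]=\{1,\dots,n\}$. Vectors $w_1,\dots,w_k$ are *$\sigma$-independent* if $\|\sum_l\beta_lw_l\|\ge\sigma\|\beta\|_1$ for all $\beta$.

**Data.** The input space $\mathcal X$ is either $\mathbb R^d$ or a grid $\tau\mathbb Z^d$. Fix a training region $S$ and a test region $T$ in $\mathbb R^d$. The points $x_1,\dots,x_n$ are independent and uniform on $S\cap\mathcal X$, with real labels $h(x_i)$. The test distribution $\nu$ is uniform on $T\cap\mathcal X$. On the grid we put $N=|S\cap\mathcal X|$ and let $\tau\to0$, with $h,S,T$ fixed.

A *training pair* is $e=(q,a)$ with $q\ne a$. Its anchor is $a$ and its difference is $\delta_e=x_q-x_a$. Let $D_k(\delta)$ be the $k$-th smallest of the distances $\|\delta-\delta_e\|$, or $\infty$ if there are fewer than $k$ pairs.

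**Models.** A model is a pair of maps $f,g:\mathcal X\to\mathbb R^p$, with error

$$E(\delta,x')=\langle f(\delta),g(x')\rangle-h(\delta+x').$$

It is an *interpolant* if $E(\delta_e,x_a)=0$ for every training pair $e=(q,a)$. These are exactly the models with zero loss in the objective of Netanyahu et al. Let $\mathcal H_\infty$ be the set of all interpolants.

For $\mathcal X=\mathbb R^d$, fix a closed cube $\Delta\supset(S\cup T)-S$. The class $\mathcal H_{L,\eta}$ consists of the models such that:

- $|E(\delta_e,x_a)|\le\eta$ for every training pair;
- $\delta\mapsto\langle f(\delta),g(x_a)\rangle$ is $L$-Lipschitz on $\Delta$ for every $a$.

We write $\mathcal H_L=\mathcal H_{L,0}$. No regularity in the anchor is imposed.

**Anchor schemes.** An *anchor scheme* sees the data, the model and a query $x$. It returns a possibly random value $\hat y(x)$ in the convex hull of the $n$ predictions $\langle f(x-x_a),g(x_a)\rangle$. This covers selecting one anchor, sampling with learned weights, and taking a mean or median.

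The *radius rule* of Netanyahu et al. draws $a$ uniformly from

$$\mathcal A(\rho)=\{a:D_1(x-x_a)\le\rho\}.$$

If this set is empty, we let it use a minimizer of $D_1(x-x_a)$. Taking $\rho=0$ then gives the closest-difference variant used in their grasping experiments.

**Error criterion.** For a scheme and a class $\mathcal H$, define

$$\operatorname{Fail}(t;\mathcal H)=\mathbb E\ \sup_{(f,g)\in\mathcal H}\ \Pr_{x\sim\nu}\big[\,|\hat y(x)-h(x)|>t\,\big].$$

The expectation is over the sample, and is an outer expectation where needed. The inner probability includes the randomness of the scheme.

## 3 Limits and Algorithm for Anchor Selection

We work throughout under two conditions.

**Assumption 3.1 (One data width).** $S$ and $T$ are nonempty bounded open sets with boundaries of measure zero, and $\overline T\subset S+S-S$.

The set $S+S-S$ consists of the queries that are an in-support anchor plus an in-support difference.

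**Assumption 3.2 (Exact rank).** The target $h:\mathbb R^d\to\mathbb R$ is continuous, and

$$h(\delta+x')=\langle f_\star(\delta),g_\star(x')\rangle\qquad\text{for all }\delta,x'\in\mathbb R^d,$$

where $f_\star,g_\star$ take values in $\mathbb R^p$ and $p\ge1$ is the least possible dimension.

This is a global form of the bilinear transducibility assumed by Netanyahu et al. It forces $h$ to be analytic (Lemma A.1). Let $L_\star<\infty$ be the supremum over $x'\in S$ of the Lipschitz constant of $\delta\mapsto h(\delta+x')$ on $\Delta$. We make no assumption on combinatorial density ratios. The theorems below are proved in Appendix A.

### 3.1 A lower bound for every anchor scheme

A *polynomial instance* has

$$S=(0,1)^d,\qquad T=(1+\gamma,2-\gamma)\times(0,1)^{d-1},\qquad h(x)=P(x^{(1)}).$$

Here $0<\gamma<1/2$, $x^{(1)}$ is the first coordinate, and $P$ is any polynomial of degree exactly $p-1$. The translates of $P$ span the polynomials of degree less than $p$. Both assumptions therefore hold, with $g_\star(x)=(1,t,\dots,t^{p-1})$ at $t=x^{(1)}$.

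**Theorem 1.** *Fix a polynomial instance on $\mathcal X=\mathbb R^d$, a constant $L>L_\star$, and $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for all large $n$.*

*(a) Every anchor scheme has $\operatorname{Fail}(c\,r_n;\mathcal H_L)\ge1-\varepsilon$.*

*(b) If $p\ge2$, the radius rule has $\operatorname{Fail}(c\,n^{-2/d};\mathcal H_L)\ge1-\varepsilon$ for every deterministic radius $\rho=\rho_n\ge0$.*

One explicit model, built from the sample, proves both parts. It has $g=g_\star$, and its $f$ differs from $f_\star$ by a piecewise affine map. For every $x\in T$ and every anchor $a$,

$$E(x-x_a,x_a)\ \ge\ c_0\min\{D_p(x-x_a),\gamma/2\},\qquad c_0=\frac{L-L_\star}{2p}\Big(\frac\gamma2\Big)^{p-1}.\tag{3.1}$$

All these errors have the same sign, so averaging cannot cancel them. They are governed by the distance to the $p$-th nearest training difference, whereas the radius rule examines only the nearest.

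### 3.2 Our Proposed Algorithm: Selection by Analogy

A *$k$-list* is a tuple $(a_0,q_1,a_1,\dots,q_k,a_k)$ of distinct indices. Its anchors are $a_0,\dots,a_k$, and its *width* at $x$ is

$$w=\max_{1\le l\le k}\|(x-x_{a_0})-(x_{q_l}-x_{a_l})\|.$$

An *analogy* is a $p$-list for which the learned vectors $g(x_{a_1}),\dots,g(x_{a_p})$ form a basis. Its coefficients $b$ are defined by $g(x_{a_0})=\sum_{l=1}^pb_l\,g(x_{a_l})$.

> **Algorithm 1: Selection by Analogy**
>
> 1. **Input:** training points, a trained model $(f,g)$, and a query $x$.
> 2. **Select:** On $\mathbb R^d$, take an analogy minimizing the cost $(1+\|b\|_1)(w+r_n)$. On the grid, take an analogy of width zero whose largest index is as small as possible. If there is no candidate, set $a_0=1$.
> 3. **Predict:** $\hat y(x)=\langle f(x-x_{a_0}),g(x_{a_0})\rangle$.

Training is unchanged. The rule has no tuning parameter and runs in polynomial time for fixed $p$.

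**Theorem 2.** *Let $\mathcal X=\mathbb R^d$ and let Assumptions 3.1 and 3.2 hold. For every $L\ge L_\star$ and $\varepsilon\in(0,1)$ there is $C=C(h,S,T,L,\varepsilon)$ such that, for $n\ge C$ and $0\le\eta\le1/C$, Algorithm 1 satisfies*

$$\operatorname{Fail}\big(C(\eta+r_n);\ \mathcal H_{L,\eta}\big)\le\varepsilon .$$

**Remark.** This rate cannot be obtained by bounding test risk by a constant times the population training risk. In a polynomial instance with $L>L_\star$, add $(L-L_\star)D_1(\delta)$ to the first coordinate of $f_\star$. The resulting model lies in $\mathcal H_L$ and has error $(L-L_\star)D_1(\delta)$. For fresh independent $x,x'$ uniform on $S$,

$$\Pr[D_1(x-x')\le s]\le n^2(2s)^d.$$

So the root-mean-square error of this model on the training distribution is at least of order $n^{-2/d}$. Under Algorithm 1, its error at most out-of-support points is polynomially smaller.

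### 3.3 Unrestricted embeddings

The population theorem of Netanyahu et al. allows arbitrary embeddings. On a grid, we can allow the same.

**Theorem 3.** *Let $\mathcal X=\tau\mathbb Z^d$ and let Assumptions 3.1 and 3.2 hold. For every $\varepsilon\in(0,1)$ there is $K$ such that the following hold for all large $N$.*

*(a) If $n\ge KN^{p/(2p+1)}$, Algorithm 1 has $\operatorname{Fail}(0;\mathcal H_\infty)\le\varepsilon$.*

*(b) If $n\le N^{p/(2p+1)}/K$ and the instance is polynomial, every anchor scheme has $\operatorname{Fail}(t;\mathcal H_\infty)\ge1-\varepsilon$ for every $t>0$.*

*(c) If $n\le N^{p/(2p+1)}/K$, $d=1$ and $T\cap S=\varnothing$, the conclusion of (b) holds for any target of rank $p$ and every scheme that returns the prediction of a single anchor.*

At the threshold $n^2=o(N)$. Thus $f$ has been trained on a vanishing fraction of its inputs and is arbitrary elsewhere, yet most predictions are exact.

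For a degree-8 polynomial on an interval, as in the experiments of Netanyahu et al., we have $p=9$. The optimal error exponent is then $19/9$, and the grid threshold is $N^{9/19}$.

## 4 Related Work

The closest guarantees are those of Netanyahu et al. (2023) and Simchowitz, Gupta and Zhang (2023). The latter handle gradual spectral decay and give finite-sample bounds for independently drawn labelled pairs and finite embedding classes. In our setting all pairs come from the same $n$ points, and the learner chooses which entry answers a query. Jung et al. (2026) use the population bound for flow policies. Lin, Ozay and Wang (2026) extend transduction to generative policies and choose the nearest anchor as a heuristic. We know of no earlier lower bound that covers all anchor schemes.

The roles of $p$ and $p+1$ observed entries are known in matrix completion (Pimentel-Alarcón, Boston and Nowak, 2016). Cao, Liang and Valiant (2023) and Zhang et al. (2026) estimate one factor of a very sparsely observed matrix from second moments. Those results use random masks and dedicated estimators. Our mask is generated by differences, and we must control every interpolant.

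Predicting from matching differences is the idea behind analogical inference (Couceiro et al., 2017). The structure of finite-dimensional translation-invariant spaces is classical (Anselone and Korevaar, 1964). Our lower-bound construction extends the usual Lipschitz perturbation by the distance to the data. The upper bound uses the density theorem for semialgebraic hypergraphs of Fox et al. (2012), in the form given by Fox, Pach and Suk (2016).

## 5 Discussion

In the worst case, the best anchor scheme gives $n$ training points the resolution of $n^{2+1/p}$ points. The gain over the $n^2$ observed differences shrinks as the rank grows.

Our lower bounds concern minimizers of the transduction objective, with anchors taken from the training set. They do not apply to all estimators: a learner who knows that the target is a polynomial in one coordinate can fit it directly. They also do not describe which minimizer gradient descent finds.

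Our upper bounds need the exact rank and uniformly small training residuals. They control each fixed quantile of the test error, and we have not proved a matching mean-square bound. We have not tracked how the constants grow with $d$ and $p$. Label noise and the exact continuous rate for each individual target remain open.

## References

- P. Anselone, J. Korevaar. Translation invariant subspaces of finite dimension. *Proc. AMS*, 1964.
- S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.
- M. Couceiro, N. Hug, H. Prade, G. Richard. Analogy-preserving functions: a way to extend Boolean samples. *IJCAI*, 2017.
- J. Fox, M. Gromov, V. Lafforgue, A. Naor, J. Pach. Overlap properties of geometric expanders. *J. Reine Angew. Math.*, 2012.
- J. Fox, J. Pach, A. Suk. A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Comput.*, 2016. arXiv:1502.01730.
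- W. Jung et al. Bilinear flow policy: distributional extrapolation for goal-conditioned visuomotor imitation. arXiv:2610.05765, 2026.
- Y. Lin, N. Ozay, Y. Wang. Transductive generative modeling: learning robot policies that can extend to unseen conditions. arXiv:2612.38386, 2026.
- P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse*, 2000.
- A. Netanyahu, A. Gupta, M. Simchowitz, K. Zhang, P. Agrawal. Learning to extrapolate: a transductive approach. *ICLR*, 2023. arXiv:2304.14329.
- D. Pimentel-Alarcón, N. Boston, R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*, 2016.
- M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. *COLT*, 2023.
- H. Zhang, Z. Zhang, H. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.

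## A Theoretical Results

The proofs proceed in five steps.

- A.1 fixes conventions and shows that the true embeddings are nondegenerate on open sets.
- A.2 shows that most queries have a narrow list, and that a small set of anchors affects few queries.
- A.3 shows that every fitted model recovers $g_\star$ at most anchors, up to one linear map.
- A.4 deduces the upper bounds.
- A.5 proves the lower bounds.

### A.1 Preliminaries

Let $\operatorname{vol}$ be Lebesgue or counting measure on $\mathcal X$, scaled so that $\operatorname{vol}(S)=1$. A sample point falls in a set with probability at most its volume, with equality for subsets of $S$. On the grid, the volume of a fixed finite union of cubes tends to its continuous value as $\tau\to0$. On $\mathbb R^d$ and on all fine grids, $\nu\le C\operatorname{vol}$.

Let $v(r)$ be the volume of a closed ball of radius $r$ centered in $\mathcal X$. Write

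$$v=v(r),\qquad \lambda=n^2v .$$

On the grid we use only $r=0$, so $v=1/N$. In both spaces $v(2r)\le2^dv(r)$.

Constants $c,C>0$ may depend on $h,S,T$ and on quantities declared fixed. They never depend on $n,r,\tau$ or the model. In A.2 and A.3 we assume that $0<\lambda\le1$ and that $n$ exceeds a constant. This makes $r$ and $\tau$ small.

We often use the following estimate. If $Q,V$ are disjoint index sets and $e\ne e'$ lie in $Q\times V$, then

$$\Pr[\delta_e\in A,\ \delta_{e'}\in A']\le\operatorname{vol}(A)\operatorname{vol}(A').\tag{A.1}$$

Indeed, after conditioning on any shared point, each pair still has an independent point of its own.

**Lemma A.1.** *The span $\mathcal W$ of the translates of $h$ has dimension $p$ and consists of real-analytic functions. The coordinates of $f_\star$ form a basis of $\mathcal W$, as do those of $g_\star$. On any nonempty open set, the values of each map span $\mathbb R^p$.*

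*Proof.* By minimality of $p$, each map has linearly independent coordinates, so its values span $\mathbb R^p$. The factorization then identifies $\mathcal W$ with the span of either set of coordinates.

Translations act continuously on $\mathcal W$, because its members are continuous and finitely many point evaluations determine them. The action thus has the form $\delta\mapsto\exp(\sum_i\delta^{(i)}A_i)$, and every member of $\mathcal W$ is analytic. A nonzero analytic function cannot vanish on an open set, which gives the last claim. ∎

### A.2 Counting lists

**Lemma A.2.** *There are $\sigma,c,C>0$ with the following property. For $k\in[p]$ and $x\in T\cap\mathcal X$, let $W$ count the $k$-lists of width at most $r$ at $x$ for which $g_\star(x_{a_1}),\dots,g_\star(x_{a_k})$ are $\sigma$-independent. Then*

$$\Pr[W<c\,n\lambda^k]\le \frac{C}{n\lambda^k}.$$

*Proof.* Write a point of $\overline T$ as $z_0+\delta_0$, with $z_0\in S$ and $\delta_0\in S-S$. The set $S\cap(S-\delta_0)$ is open and nonempty. By Lemma A.1 it contains $z_1,\dots,z_p$ whose images under $g_\star$ form a basis.

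Take small closed cubes $I_l\subset S$ around $z_l$, for $0\le l\le p$. For some $\sigma>0$, any choice of one point from each of $I_1,\dots,I_p$ has $\sigma$-independent images. Also, for $x$ near $z_0+\delta_0$, small $r$ and $l\ge1$, the $r$-neighborhood of $x-I_0+I_l$ lies in $S$. By compactness, finitely many such systems of cubes cover all $x\in\overline T$. The constants below are therefore uniform in $x$.

Fix disjoint index sets $V_0,Q_1,V_1,\dots,Q_k,V_k$ of size $m=\lfloor n/(2k+1)\rfloor$. For $\delta\in(x-I_0)\cap\mathcal X$, put

$$Z_l(\delta)=\#\{(q,a)\in Q_l\times V_l:\ x_a\in I_l,\ \|x_q-x_a-\delta\|\le r\}.$$

Its mean is $\mu_l=m^2v\operatorname{vol}(I_l)\asymp\lambda$. Two pairs are either disjoint, share one index, or are equal. Using (A.1) in the middle case gives

$$\mathbb E\,Z_l(\delta)Z_l(\delta')\le\mu_l^2+2m^3v^2+\mu_l\mathbf 1\{\|\delta-\delta'\|\le2r\},$$

and $2m^3v^2\le C\mu_l^2/n$. Now

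$$W\ \ge\ W':=\sum_{a\in V_0}\mathbf 1\{x_a\in I_0\}\prod_{l=1}^kZ_l(x-x_a),\qquad \mathbb EW'\asymp n\lambda^k .$$

Expand $W'^2$ over $a,a'\in V_0$, and use independence across $l$. The terms with $\|x_a-x_{a'}\|>2r$ contribute at most $(1+C/n)(\mathbb EW')^2$ in expectation. The expected number of other terms is at most $m+m^2v(2r)\le Cn$, and each has conditional mean at most $C\lambda^k$. Hence

$$\frac{\operatorname{Var}W'}{(\mathbb EW')^2}\le\frac Cn+\frac C{n\lambda^k}.$$

Since $\lambda\le1$, Chebyshev's inequality proves the lemma. ∎

For $M\subset[n]$, let $T_r(M)$ be the set of $x\in\mathcal X$ at which some $p$-list with an anchor in $M$ has width at most $r$.

**Lemma A.3.** *If $n\lambda^p\ge1$, then for every $\alpha\in(0,1)$,*

$$\mathbb E\max_{|M|\le\alpha n}\nu(T_r(M))\le C\sqrt\alpha\;n\lambda^p .$$

*Proof.* Call $p$ training pairs a *cluster* if their differences are pairwise within $2r$. A given list has width at most $r$ on a set of volume at most $v$. That set is empty unless the list's $p$ pairs form a cluster. So $\nu(T_r(M))$ is at most $Cv$ times the number of lists that have an anchor in $M$ and whose pairs form a cluster.

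Choose disjoint sets $V_0,Q_1,V_1,\dots,Q_p,V_p$ of size $\lfloor n/(2p+1)\rfloor$ uniformly at random. Each list lies in their product with the same probability, which is at least $c$. Average over this choice and move the maximum inside the average. By exchangeability, it then suffices to count lists in one fixed product, at the cost of a constant factor.

For $a\in V_l$ with $l\ge1$, let $\deg(a)$ count the clusters in $\prod_{j=1}^p(Q_j\times V_j)$ that use $a$. Then

$$\deg(a)\le\sum_{q\in Q_l}\prod_{j\ne l}Z'_j(x_q-x_a),$$

where $Z'_j(\delta)$ counts the pairs in $Q_j\times V_j$ with difference within $2r$ of $\delta$. By (A.1),

$$\mathbb E\,Z'_j(\delta)Z'_j(\delta')\le C\lambda^2+C\lambda\mathbf 1\{\|\delta-\delta'\|\le4r\}.$$

Since $n\lambda^{p-1}\ge1$, it follows that

$$\mathbb E\deg(a)^2\le Cn^2\lambda^{2p-2}+C(n+n^2v)\lambda^{p-1}\le C(n\lambda^{p-1})^2 .$$

The number of lists to be counted is at most

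$$|M|\sum_{a\in V_1}\deg(a)+n\sum_{l=1}^p\sum_{a\in M\cap V_l}\deg(a).$$

By Cauchy–Schwarz, the expected maximum of this over $|M|\le\alpha n$ is at most $C\sqrt\alpha\,n^3\lambda^{p-1}$. Multiplying by $Cv$ gives the claim. ∎

### A.3 Recovering the anchor embedding

Partition $\mathcal X$ into *cells*: half-open cubes of side $2r$ on $\mathbb R^d$, and single points on the grid. Each cell has volume $v$ and diameter $2r$.

For a cube $\Omega$, a tuple $(a_0,\dots,a_p)$ is *linked over $\Omega$* if there are indices $q_l\ne a_l$ such that all $p+1$ differences $x_{q_l}-x_{a_l}$ lie in one cell contained in $\Omega$. We first show that linked tuples meet every large product set.

**Lemma A.4.** *Fix a cube $\Omega$ and a Borel set $S'\subset S$ with $S'+\Omega\subset S$. Let $n'\le n$ and $m=\lfloor n/(2p+2)\rfloor$. Let $k\le n'/(2p+2)$ be an integer with $k^{p+1}(mv)^p\ge1$. Put $G=\{a\le n':x_a\in S'\}$.*

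*Let $\Xi$ be the largest value of $\prod_{l=0}^p(|U_l|/n')$ over sets $U_0,\dots,U_p\subset G$ whose product contains no tuple linked over $\Omega$. Then*

$$\mathbb E\,\Xi\le C\sqrt{k/n}+C/n'.$$

*Proof.* Fix disjoint sets $V_0,\dots,V_p\subset[n']$ of size $k$ and $Q_0,\dots,Q_p\subset[n]$ of size $m$. Let $\omega$ range over the $J$ cells contained in $\Omega$, so that $Jv\ge c$. For $U_l\subset V_l\cap G$, define $\theta_l=|U_l|/k$ and

$$N_l(z,\omega)=\frac{\#\{a\in U_l:z-x_a\in\omega\}}{kv},\qquad Y_l(\omega)=\frac1m\sum_{q\in Q_l}N_l(x_q,\omega).$$

Also set

$$\Phi_{-1}=1,\qquad\Phi_l=\frac1J\sum_\omega\prod_{j=0}^lY_j(\omega).$$

We claim that

$$\mathbb E\max_{U_0,\dots,U_p}\Big|\Phi_p-\prod_l\theta_l\Big|\le C\sqrt{k/n}.\tag{A.2}$$

By telescoping, it suffices to bound each $\mathbb E\max_U|\Phi_l-\theta_l\Phi_{l-1}|$. Condition on all points outside $Q_l$. Then $\Phi_l$ is the average over $q\in Q_l$ of $F_U(x_q)$, where

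$$F_U(z)=\frac1J\sum_\omega N_l(z,\omega)\prod_{j<l}Y_j(\omega).$$

Since $x_a+\omega\subset S$ for $a\in G$, the conditional mean of $F_U(x_q)$ is exactly $\theta_l\Phi_{l-1}$.

There are at most $2^{(p+1)k}$ functions $F_U$. They lie between $0$ and the function $F$ obtained by replacing every $U_j$ with $V_j$. Write $\bar N_l,\bar Y_j$ for the quantities after this replacement. By (A.1), the unconditional moments satisfy

$$\mathbb E\,\bar Y_j(\omega)\bar Y_j(\omega')\le1+\frac{\mathbf 1\{\omega=\omega'\}}{kmv},\qquad \mathbb E\,\bar N_l(x_q,\omega)\bar N_l(x_q,\omega')\le1+\frac{\mathbf 1\{\omega=\omega'\}}{kv}.$$

The factors for different $j$ are independent. Using $(kmv)^{-p}\le k$ and $kv\le1$, we get

$$\mathbb EF(x_q)^2\le1+\frac1J\Big(1+\frac1{kmv}\Big)^p\Big(1+\frac1{kv}\Big)\le1+\frac{2^p(kv+1)}{Jv}\le C.$$

Symmetrization and the finite-class lemma of Massart (2000) give the following standard bound. For $B$ functions with envelope $F$ and $m$ i.i.d. points, the expected largest deviation of an average from its mean is at most

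$$2\sqrt{2\log(2B)\,\mathbb EF^2/m}.$$

Apply this conditionally, and then use Jensen's inequality. This proves (A.2).

Now let $U_0,\dots,U_p\subset G$ attain $\Xi$. For every choice of the sets $V_l,Q_l$, the restrictions $U_l\cap V_l$ have $\Phi_p=0$. So $\prod_l(|U_l\cap V_l|/k)$ is at most the maximum in (A.2).

Average over a uniformly random choice of the index sets. The average of this product is the fraction of tuples of distinct elements of $[n']$ that lie in $\prod_lU_l$. That fraction is at least $\Xi-C/n'$. Taking expectations finishes the proof. ∎

We use the following result (Fox, Pach and Suk, 2016, Theorem 1.1).

**Density theorem.** *For positive integers $k,D,t$ and $\xi>0$, there is $c>0$ with the following property. Let $P_1,\dots,P_k\subset\mathbb R^D$ be finite. Suppose a Boolean combination of at most $t$ polynomial inequalities, each of degree at most $t$, holds on at least a $\xi$ fraction of $\prod_iP_i$. Then it holds on all of $\prod_iP_i'$ for some $P_i'\subset P_i$ with $|P_i'|\ge c|P_i|$.*

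Repeated points and overlapping sets are handled by adding a dummy coordinate.

In the next statement, on $\mathbb R^d$ take $\mathcal H=\mathcal H_{L,\eta}$ with $L\ge L_\star$, and $\zeta=\eta+4Lr$. On the grid take $\mathcal H=\mathcal H_\infty$ and $\zeta=0$.

**Proposition A.5.** *For $\alpha,\varepsilon\in(0,1)$ there are $K',C$ with the following property. Suppose that*

$$n'\le n,\qquad (n')^{p+1}(nv)^p\ge K',\qquad \zeta\le1/C.$$

*Then, with probability at least $1-\varepsilon$, every $(f,g)\in\mathcal H$ admits a $p\times p$ matrix $H$ such that*

$$\|g_\star(x_a)-Hg(x_a)\|\le C\zeta$$

*for all but at most $\alpha n'$ of the indices $a\le n'$.*

*Proof.* Since $n'nv\le1$, the hypothesis implies $n'\ge K'$. We may therefore take $n'$ as large as needed.

*Step 1: fixed choices.* Take a finite union of closed cubes $S'\subset S$ with continuous volume greater than $1-\alpha/4$. Take an open ball $O$ about $0$ with $S'+O\subset S$. By Lemma A.1 there are $\delta_1,\dots,\delta_p\in O$ and $\kappa>0$ with

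$$\max_j|\langle f_\star(\delta_j),z\rangle|\ge2\kappa\|z\|\quad\text{for all }z.$$

Choose cubes $\Omega_j\subset O$ around $\delta_j$ on which $\|f_\star(\delta)-f_\star(\delta_j)\|_1\le\kappa$.

Lemma A.1 also gives $\sigma'>0$ and $p$ cubes in $S'$ such that any choice of one point from each has $\sigma'$-independent images under $g_\star$. Let $G$ be as in Lemma A.4. By Chebyshev's inequality there is a fixed $\theta>0$ such that, with probability at least $1-\varepsilon/2$:

- $|G|\ge(1-\alpha/2)n'$;
- at least $\theta(n')^p$ tuples in $G^p$ have $\sigma'$-independent images.

*Step 2: linked tuples preserve linear relations.* Given a model, call $(a_0,\dots,a_p)\in G^{p+1}$ *$j$-bad* if there is $\beta$ with $\|\beta\|_1=1$ such that

$$\sum_l\beta_lg(x_{a_l})=0\quad\text{and}\quad|\langle f_\star(\delta_j),z\rangle|-\kappa\|z\|>\zeta,\qquad\text{where }z=\sum_l\beta_lg_\star(x_{a_l}).$$

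In that case $|\langle f_\star(\delta),z\rangle|>\zeta$ throughout $\Omega_j$.

Suppose the tuple were linked over $\Omega_j$, and let $\delta$ be one of the $p+1$ differences involved. On $\mathbb R^d$, the error is $2L$-Lipschitz in $\delta$, so $|E(\delta,x_{a_l})|\le\zeta$ for every $l$. On the grid these errors are zero. In either case,

$$|\langle f_\star(\delta),z\rangle|=\Big|\sum_l\beta_lE(\delta,x_{a_l})\Big|\le\zeta,$$

which is a contradiction. So no $j$-bad tuple is linked over $\Omega_j$.

*Step 3: few tuples are bad.* By quantifier elimination, being $j$-bad is a semialgebraic relation among the points $(g(x_a),g_\star(x_a))\in\mathbb R^{2p}$. Treating $f_\star(\delta_j),\kappa,\zeta$ as free variables shows that its complexity depends only on $p$.

Suppose at least $\frac{\alpha\theta}{2p}(n')^{p+1}$ tuples are $j$-bad. The density theorem then gives sets $U_l\subset G$ of size at least $c_1n'$ whose product consists of $j$-bad tuples. Here $c_1$ does not depend on the model. By Step 2, the variable $\Xi$ of Lemma A.4 for $\Omega_j$ is at least $c_1^{p+1}$.

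Apply Lemma A.4 with $k=\lfloor n'/K\rfloor$. Choose $K$ large first, and then $K'$ large enough that $k^{p+1}(mv)^p\ge1$ and $C/n'$ is small. By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $\Xi<c_1^{p+1}$ for all $j$. This event depends only on the sample. When it and the event of Step 1 hold, every model has fewer than $\frac{\alpha\theta}2(n')^{p+1}$ bad tuples in total.

*Step 4: construct $H$.* By averaging, some $(a_1,\dots,a_p)\in G^p$ with $\sigma'$-independent images forms a bad tuple with fewer than $\alpha n'/2$ choices of $a_0$. At least $(1-\alpha)n'$ choices of $a_0\in G$ remain. For each of them, Step 1 and the definition of badness give

$$\sum_{l=0}^p\beta_lg(x_{a_l})=0\quad\Longrightarrow\quad\Big\|\sum_{l=0}^p\beta_lg_\star(x_{a_l})\Big\|\le\frac\zeta\kappa\|\beta\|_1.\tag{A.3}$$

Choose $C$ large enough that $\zeta/\kappa\le\sigma'/2$. Setting $\beta_0=0$ in (A.3) shows that $g(x_{a_1}),\dots,g(x_{a_p})$ form a basis. Define $H$ by $Hg(x_{a_l})=g_\star(x_{a_l})$ for $l\in[p]$.

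Write $g(x_{a_0})=\sum_lb_lg(x_{a_l})$. Then (A.3) gives

$$\|g_\star(x_{a_0})-Hg(x_{a_0})\|\le\frac\zeta\kappa(1+\|b\|_1).$$

It also gives $\sigma'\|b\|_1\le\sup_S\|g_\star\|+\frac{\sigma'}2(1+\|b\|_1)$. So $\|b\|_1$ is bounded by a constant, and the proposition follows. ∎

### A.4 Extrapolation by analogy

Call $a$ *aligned* if $\|g_\star(x_a)-Hg(x_a)\|\le\phi$, where $\phi=C\zeta$ comes from Proposition A.5. We record two consequences.

First, take an analogy of width $w$ whose anchors are all aligned, and put $\delta=x-x_{a_0}$. The relation $g(x_{a_0})=\sum_lb_lg(x_{a_l})$ gives

$$E(\delta,x_{a_0})=\sum_lb_lE(\delta,x_{a_l})+\Big\langle f_\star(\delta),\ \sum_lb_lg_\star(x_{a_l})-g_\star(x_{a_0})\Big\rangle .$$

Applying $H$ to the same relation bounds the norm of the last vector by $(1+\|b\|_1)\phi$. Hence, on $\mathbb R^d$,

$$|E(\delta,x_{a_0})|\le(1+\|b\|_1)(\eta+2Lw+C\phi).\tag{A.4}$$

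On the grid, with $w=\phi=0$, the error is zero.

Second, take a $p$-list counted in Lemma A.2 whose anchors are all aligned, with $\phi\le\sigma/2$. The vectors $Hg(x_{a_l})$, $l\in[p]$, are then $\sigma/2$-independent, so the list is an analogy. Moreover $\frac\sigma2\|b\|_1\le\|Hg(x_{a_0})\|\le\sup_S\|g_\star\|+\frac\sigma2$. Therefore

$$1+\|b\|_1\le\Gamma:=2+\frac2\sigma\sup_S\|g_\star\|.\tag{A.5}$$

**Proof of Theorem 2.** At radius $r=Kr_n$ we have $n\lambda^p=(v(1)K^d)^p$, and $\lambda\to0$ as $n\to\infty$. Choose constants in the following order.

1. Choose $K_1$ so that, at radius $K_1r_n$, we have $n\lambda^p\ge1$ and the failure probability in Lemma A.2 with $k=p$ is at most $\varepsilon/3$. Let $T_0$ be the set of queries with no list counted by that lemma. Then $\mathbb E\nu(T_0)\le\varepsilon/3$.
2. Put $R=\Gamma(K_1+1)r_n$. By Lemma A.3, choose $\alpha$ so that $\mathbb E\max_{|M|\le\alpha n}\nu(T_R(M))\le\varepsilon/3$.
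3. Apply Proposition A.5 with this $\alpha$, failure probability $\varepsilon/3$, $n'=n$, and radius a large constant times $r_n$. It gives $\phi\le C(\eta+r_n)$, which is at most $\sigma/2$ for large $n$ and small $\eta$.

On the event of the proposition, take any model in $\mathcal H_{L,\eta}$ and let $M$ be its set of unaligned indices. Let $x\in T\setminus(T_0\cup T_R(M))$.

The list supplied in step 1 has all its anchors aligned. By (A.5), it is an analogy of cost at most $R$. The analogy selected by Algorithm 1 therefore has

$$w\le R,\qquad1+\|b\|_1\le\Gamma(K_1+1).$$

Its anchors are also aligned, because $x\notin T_R(M)$. By (A.4), its error is at most $C(\eta+r_n)$. The three exceptions contribute at most $\varepsilon$ in total. ∎

**Proof of Theorem 3(a).** Let $n'=\lceil K_1N^{p/(2p+1)}\rceil$. Apply Lemmas A.2 and A.3 to the first $n'$ points with $r=0$. Choose $K_1$ and then $\alpha$ as in steps 1 and 2 above.

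Apply Proposition A.5 with this $n'$ to the first $n''=\lfloor KN^{p/(2p+1)}\rfloor\le n$ points. Any interpolant of the full sample also interpolates these. For large $K$ and then large $N$, we have $n'\le n''$, $(n'')^2/N\le1$ and $(n')^{p+1}(n''/N)^p\ge K'$. So, with probability at least $1-\varepsilon/3$, every interpolant is exactly aligned on $[n']$ outside a set $M$ of size at most $\alpha n'$.

Outside the two exceptional sets of queries, there is an analogy of width zero within $[n']$, and every such analogy has aligned anchors. Algorithm 1 minimizes the largest index, so it selects one of them. Its prediction is exact. ∎

### A.5 Lower bounds

#### The construction

Consider a polynomial instance. For a training pair $e=(q,a)$, put $t_e=x_a^{(1)}$. Let $\mathcal N(\delta,s)=\{e:\|\delta-\delta_e\|\le s\}$, and define

$$u_\delta(t)=\int_0^{\gamma/2}\mathbf 1\{|\mathcal N(\delta,s)|<p\}\prod_{e\in\mathcal N(\delta,s)}(t-t_e)\,ds .$$

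An empty product equals $1$. This is a polynomial in $t$ of degree less than $p$. For $\vartheta>0$, let $f(\delta)$ be $f_\star(\delta)$ plus $\vartheta$ times its coefficient vector, and let $g=g_\star$. Then

$$E(\delta,x')=\vartheta\,u_\delta(x'^{(1)}).$$

*Interpolation.* Every pair $e$ belongs to $\mathcal N(\delta_e,s)$ for all $s\ge0$. Hence $u_{\delta_e}(t_e)=0$.

*Positivity.* Let $x\in T$, $\delta=x-x_a$ and $t=x_a^{(1)}$. If $e=(q,a')\in\mathcal N(\delta,s)$ with $s\le\gamma/2$, then

$$t-t_e=(x^{(1)}-x_q^{(1)})+(\delta_e^{(1)}-\delta^{(1)})\ge\gamma/2 .$$

The integrand is therefore nonnegative, and is at least $(\gamma/2)^{p-1}$ for $s<D_p(\delta)$. Thus

$$E(x-x_a,x_a)\ge\vartheta(\gamma/2)^{p-1}\min\{D_p(x-x_a),\gamma/2\}.\tag{A.6}$$

*Lipschitz bound.* Suppose there are at least $p$ training pairs. Put $z_e=\min\{\|\delta-\delta_e\|,\gamma/2\}$. When $z_{e_1}\le z_{e_2}\le\cdots$, and with $z_{e_0}=0$,

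$$u_\delta(t)=\sum_{k=0}^{p-1}(z_{e_{k+1}}-z_{e_k})\prod_{j=1}^k(t-t_{e_j}).$$

For $t\in[0,1]$, this is a linear function of $z$ with Lipschitz constant at most $2p$. The formulas for different orderings agree at ties, and finitely many closed convex regions of this kind cover all $z$. So the function is $2p$-Lipschitz in $z$, and hence in $\delta$.

With $\vartheta=(L-L_\star)/(2p)$, the model lies in $\mathcal H_L$, and (A.6) becomes (3.1).

#### A probability estimate

Fix $x$ and an index $a$. Suppose that pairs $e_1,\dots,e_k$, viewed as edges on $[n]$, form a forest. Then

$$\Pr\big[\|\delta_{e_l}-(x-x_a)\|\le s_l\text{ for all }l\big]\le\prod_lv(s_l).\tag{A.7}$$

To see this, reveal $x_a$, and then one root in each tree not containing $a$. Reveal the other points outward from the roots. Each edge confines a new independent point to a ball of radius $s_l$.

Let $\mathrm{Sep}(r)$ be the event that all sample points are more than $2r$ apart. It fails with probability at most $2^d\lambda$.

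In a polynomial instance, let $x\in T$ and $r\le\gamma/2$, and suppose $\mathrm{Sep}(r)$ holds. No two pairs in $\mathcal N(x-x_a,r)$ share their first index or their second, since their other endpoints would be within $2r$. Every such pair also has $\delta_e^{(1)}>0$, which rules out directed cycles. These pairs therefore form disjoint paths. By (A.7) and a union bound over at most $n^{2p+1}$ choices,

$$\Pr\big[\min_aD_p(x-x_a)\le r\big]\le2^d\lambda+n\lambda^p.\tag{A.8}$$

**Proof of Theorem 1(a).** Take $r=c'r_n$ in (A.8). Then $\lambda\to0$ and $n\lambda^p=(2c')^{dp}$. For small $c'$ and large $n$, the bound is at most $\varepsilon$.

By (3.1), with probability at least $1-\varepsilon$ over the sample and $x$, all $n$ predictions exceed $h(x)$ by more than $c_0c'r_n$. So does every point of their convex hull. ∎

**Proof of Theorem 1(b).** Fix $x\in T$, and write $\lambda_s=n^2(2s)^d$. For a large constant $K$, and a small constant $\Lambda$ chosen after $K$, define $s_0$ and $R$ by

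$$n\lambda_{s_0}=K,\qquad\lambda_R=\Lambda .$$

For large $n$ we have $s_0\le R<\gamma/2$. Call an anchor *lucky* if $D_2(x-x_a)\le R$. Since $p\ge2$, (3.1) shows that every other anchor has error greater than $c_0R\asymp n^{-2/d}$. It remains to show that the rule rarely selects a lucky anchor.

Let $s=\min\{R,\max\{\rho,s_0\}\}$. Let $Y$ count the triples $(a,e,e')$ with

$$e\ne e',\qquad e\in\mathcal N(x-x_a,s),\qquad e'\in\mathcal N(x-x_a,R).$$

By (A.7), $\mathbb E[Y\mathbf 1_{\mathrm{Sep}(R)}]\le n\lambda_s\Lambda$. Let $W$ be the count in Lemma A.2 for $k=1$ and radius $s$. With probability at least $1-C/K-2^d\Lambda-\sqrt\Lambda$,

$$W\ge c\,n\lambda_s\qquad\text{and}\qquad Y\le\sqrt\Lambda\,n\lambda_s .$$

At most $Y$ anchors in $\mathcal A(s)$ are lucky. An anchor with $j\ge1$ pairs within distance $s$ contributes at most $j$ to $W$ and at least $j-1$ to $Y$. Hence $|\mathcal A(s)|\ge W-Y$. There are now two cases.

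- If $\rho\ge s_0$, then $\mathcal A(\rho)\supset\mathcal A(s)$, and every lucky member of $\mathcal A(\rho)$ lies in $\mathcal A(s)$. The rule picks a lucky anchor with probability at most $\sqrt\Lambda/(c-\sqrt\Lambda)$.
- If $\rho<s_0$, then $W>0$, so the selected anchor lies in $\mathcal A(s_0)$. For small $\Lambda$ we have $Y\le\sqrt\Lambda K<1$, so that anchor is not lucky.

Taking $K$ large and then $\Lambda$ small makes the total exceptional probability at most $\varepsilon$. ∎

**Proof of Theorem 3(b).** Use (A.8) with $r=0$. Here $\lambda=n^2/N\to0$ and $n\lambda^p\le K^{-(2p+1)}$. So, with probability at least $1-\varepsilon$, every $D_p(x-x_a)$ is positive and hence at least $\tau$. The class $\mathcal H_\infty$ places no limit on $\vartheta$. Choose it so that the right side of (A.6) exceeds $t$ on this event. ∎

**Proof of Theorem 3(c).** We first show that a nonzero $\psi\in\mathcal W$ has at most $C$ zeros in $S$, uniformly in $\psi$. The space $\mathcal W$ is closed under differentiation. By Cayley–Hamilton, its members solve one monic differential equation of order $p$ with constant coefficients.

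Suppose $\psi$ has $p$ zeros in an interval of length $\ell\le1$. By Rolle's theorem, on that interval $\sup|\psi^{(j)}|\le\ell^{p-j}\sup|\psi^{(p)}|$ for all $j<p$. The differential equation then gives $\sup|\psi^{(p)}|\le C\ell\sup|\psi^{(p)}|$. For a small fixed $\ell$, this forces $\psi=0$. Covering $S$ by such intervals proves the claim.

For $\delta\in\mathcal X$, let $\mathcal V_\delta$ be the span of the vectors $g_\star(x_a)$ over the training pairs $(q,a)$ with difference $\delta$. Choose $u(\delta)\perp\mathcal V_\delta$ such that

$$|\langle u(\delta),g_\star(x_a)\rangle|>t\quad\text{whenever }g_\star(x_a)\notin\mathcal V_\delta .$$

A large multiple of a generic vector in $\mathcal V_\delta^\perp$ has this property. Then $(f_\star+u,g_\star)$ is an interpolant. Every anchor errs by more than $t$ at $x$, unless $g_\star(x_a)\in\mathcal V_{x-x_a}$ for some $a$.

In that exceptional case, there are $k\le p$ distinct pairs $(q_l,a_l)$ with difference $x-x_a$ such that $g_\star(x_a)$ lies in the span of the $g_\star(x_{a_l})$. Except with probability $\lambda$, the sample points are distinct. The pairs then form disjoint paths, because $x-x_a\ne0$. We bound three cases.

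- **$k=p$.** By (A.7), the probability is at most $n\lambda^p$.
- **$k<p$, with a repeated index among $a,q_1,a_1,\dots,q_k,a_k$.** Then $k\ge1$, and there are at most $Cn^{2k}$ choices. By (A.7), the probability is at most $C\lambda^k\le C\lambda$.
- **$k<p$, with all indices distinct.** Reveal $x_{a_1},\dots,x_{a_k}$. Some nonzero linear functional vanishes on their images under $g_\star$. So $x_a$ must be a zero of a nonzero member of $\mathcal W$, which has probability at most $C/N$. Each $x_{q_l}$ is then prescribed. The total probability is at most $Cn^{2k+1}N^{-k-1}\le C\lambda$.

The exceptional probability is thus at most $K^{-(2p+1)}+C\lambda$. This is below $\varepsilon$ for large $K$ and $N$. ∎
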